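# HIDING ARBITRARY COMPUTATION IN THE RULE ORDER OF CERTIFIED HORN DEDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer can be certified to apply only legal Horn rules, in an order that never depends on the facts, while its answers follow a function unrelated to those rules. We ask how much computation a rule order can carry, and we classify all finite function-free Horn programs with a ground query. If derivations use boundedly many input facts, every schedule computes a disjunction of bounded-size conjunctions. In every other case the schedule is universal: on $O(n)$ constants there are $2^n$ isomorphic inputs, all entailing the query, on which the rule order alone produces any prescribed pattern of answers. It is decidable which case holds. For range-restricted programs, universality survives every fixed number of rule-coverage windows exactly when the query is unbounded in the sense of Datalog. For reachability on $c$ constants, schedules have VC dimension $2^{(c/2)\log_2c+O(c)}$. As a consequence, certified Transformers of polynomial size decide PSPACE-complete languages over exponential horizons, with a controller that never reads a fact.

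## 1 INTRODUCTION

Every step of a deduction can be valid even though the rules do not account for the final answer. Anonymous (2027) certifies that a fixed-parameter Transformer performs a sequence of single-rule Horn updates. That certificate uses one affine fact readout at all steps, which addresses the concern that an interpretation may compute on the model's behalf (Sutter et al., 2025). Its constructions also select rules without consulting the facts. If every rule is tested often enough, the run reaches the deductive closure and the order is irrelevant, as in the general theory of chaotic iteration (Apt, 1999). Before that point the run is only known to be sound. We ask what such a run can compute, and how this depends on the program.

A selector that reads the facts could solve any problem privately and then decide whether to prove the query. Eppstein (2023) excludes similar behavior from shortest-path algorithms by requiring a non-adaptive order of relaxations. His bounds, and those of Hu & Kozma (2024), concern the length of schedules that are correct on all inputs. We study the functions computed by all schedules. Our setting also differs from hidden computation in filler tokens (Pfau et al., 2024), because all input-dependent logical state here lies in the certified fact registers.

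The closest mathematical results concern subsequences. Kátai-Urbán et al. (2012) and Karandikar et al. (2015) count the possible sets of short subsequences of a word. These counts can be doubly exponential when the alphabet and the subsequence length grow together. DiCicco & Reichman (2022) study the VC dimension of subsequence and supersequence classifiers. Rosenbloom (1997) stores arbitrary slice functions in linear-size monotone real circuits. In these settings the letters or gates are freely available. A given Horn program offers only instances of its own rules, and these can interfere through shared atoms. Fan et al. (2025) extract hard instances from unbounded Datalog programs in syntactic fragments, such as connected monadic linear programs. Our dichotomy places no restriction on arity, connectivity, or the form of recursion. We know of no earlier classification of programs by the power of their schedules.

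We make four contributions. **First**, we prove a decidable dichotomy between bounded supports and universal schedules. **Second**, we show that classical boundedness determines whether a fixed amount of rule coverage removes universality. **Third**, we find the leading exponent of the VC dimension for the reachability program of Anonymous (2027). **Fourth**, we realize universal schedules in certified Transformers and prove a limit that holds for schedules of every length.

## 2 SCHEDULES, DERIVATIONS, AND COVERAGE

**Programs and schedules.** Fix a finite function-free definite Horn program $\mathcal R$, a ground query $q$, and a set of input predicates, which may contain every predicate. Let $C_0$ be the set of constants in $\mathcal R$ and $q$. Let $a_{\max}\ge1$ bound the arities, and let $m\ge2$ bound the body sizes. A *domain* is a finite set $C\supseteq C_0$ of $c$ constants. It determines the ground atoms $\mathrm{At}(C)$ and the ground rules $\mathcal G$. An *input* $\Gamma$ is a set of atoms with input predicates. Isomorphisms always fix $C_0$.

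The update $\mathsf U_g$ adds the head of $g$ if its body is present, and $\mathsf U_\circ$ does nothing. A *schedule* is a finite word $w$ over $\mathcal G\cup\{\circ\}$. Applying its letters from left to right gives $\mathsf U_w$, and its decision is

$$f_w(\Gamma)=\mathbf 1\{q\in\mathsf U_w(\Gamma)\}.$$

We write $\mathrm{Cl}_X$ for closure under a rule set $X$. The operator $\mathcal T$ adds the heads of all currently enabled rules simultaneously.

**Derivations.** A *derivation* $(S,X)$ consists of a finite input $S$, called its *support*, and a finite set $X$ of ground rules with distinct heads outside $S$. Every premise must lie in $S$ or be one of these heads. The graph of the derivation has these atoms as vertices and an arc from each premise to the corresponding head. We require this graph to be acyclic, to contain $q$, and to have a path from every vertex to $q$.

The pair $(\mathcal R,q)$ is *narrow* if supports have bounded size over all domains, and *wide* otherwise. It is *bounded* if there is a $k$ such that $q\in\mathrm{Cl}_{\mathcal R}(\Gamma)$ always implies $q\in\mathcal T^k(\Gamma)$. A program is *range-restricted* if every head variable occurs in the body of its rule. For such programs, $\mathcal T$ does not depend on the domain.

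**Coverage.** For $k\ge1$, a schedule of length $T$ is *$k$-covering* if, for some $B\ge1$ with $T\ge kB$, every ground rule occurs in every $B$ consecutive steps. All schedules are $0$-covering. Theorem 6 of Anonymous (2027) gives completeness when $k\ge|\mathrm{At}(C)|-|\Gamma|$.

**Universality.** The pair $(\mathcal R,q)$ is *universal at coverage $k$* if there is a constant $\kappa$ with the following property. For every $n\ge1$, some domain of at most $\kappa n$ constants carries inputs

$$\Gamma_x=\Gamma^{\circ}\cup\Gamma_1^{x_1}\cup\dots\cup\Gamma_n^{x_n},\qquad x\in\{0,1\}^n,\tag{1}$$

such that:

1. the inputs $\Gamma_x$ are pairwise isomorphic and all entail $q$;
2. for every $f:\{0,1\}^n\to\{0,1\}$, some $k$-covering schedule $w$ of length at most $\kappa2^n$ satisfies $f_w(\Gamma_x)=f(x)$ for all $x$.

The program and the encoding are fixed before $f$ is chosen. The inputs differ only in the names of their constants.

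## 3 A DICHOTOMY FOR FACT-INDEPENDENT SCHEDULES

**Theorem 1** (Schedule dichotomy)**.** *Let $\mathcal R$ be any finite function-free definite Horn program, and let $q$ be a ground query.*

*(a) If $(\mathcal R,q)$ is narrow, there is an $s$ such that every $f_w$ is a disjunction of conjunctions of at most $s$ input atoms. On $c$ constants, schedules compute at most $2^{O(c^{s\,a_{\max}})}$ functions.*

*(b) If $(\mathcal R,q)$ is wide, it is universal at coverage $0$. In particular, schedules compute $2^{2^{\Omega(c)}}$ functions.*

*(c) It is decidable whether $(\mathcal R,q)$ is wide.*

Part (b) combines a construction on words with a structural result about derivations. Parts (a) and (c) are proved in Appendix B.

### 3.1 STORING A TRUTH TABLE IN A NESTED WORD

The next lemma is an elementary construction in the spirit of the subsequence counts cited above. Give each edge $e$ of a finite rooted tree an opening letter $o_e$ and a closing letter $\bar o_e$. The opening letters, the closing letters, and a further letter $\#$ come from disjoint alphabets. Assume that the letters of an edge leaving a vertex $u$ occur on no other edge of the subtree rooted at $u$.

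For a set $F$ of leaves, form $w_F$ by a depth-first traversal. Write $o_e$ when descending $e$, write $\bar o_e$ when returning along $e$, and write $\#$ at each leaf in $F$.

**Lemma 2** (Nested selection)**.** *If $e_1,\dots,e_n$ is the path from the root to a leaf, then $o_{e_1}\cdots o_{e_n}\,\#\,\bar o_{e_n}\cdots\bar o_{e_1}$ is a subsequence of $w_F$ exactly when that leaf belongs to $F$.*

*Proof.* The claim is immediate for $n=0$. Otherwise $o_{e_1}$ and $\bar o_{e_1}$ each occur once, and they enclose the word of the subtree below $e_1$. Apply induction to that subtree. □

### 3.2 SUBSEQUENCE TESTS INSIDE AN ARBITRARY PROGRAM

The main work is to show that every wide program can perform subsequence tests with a bounded number of constants per position. A *scan* is a word listing every ground rule once, in some order.

**Proposition 3** (Chains of bounded modules)**.** *Suppose that $h=0$ and $(\mathcal R,q)$ is wide, or that $h\ge1$, $\mathcal R$ is range-restricted, and $(\mathcal R,q)$ is unbounded. There is a constant $\kappa_1$ such that for every $L\ge1$ there exist*

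- *a domain of at most $\kappa_1L$ constants and $h$ scans over it;*
- *inputs $S_j^\beta$ and words $W_j^\beta$ of length at most $\kappa_1$, for $1\le j\le L$ and $\beta\in\{0,1\}$,*

*with the following property. The inputs $\Gamma[y]=\bigcup_jS_j^{y_j}$, for $y\in\{0,1\}^L$, are pairwise isomorphic. On $\Gamma[y]$, the scans followed by $W_{j_1}^{\beta_1}\cdots W_{j_r}^{\beta_r}$ derive $q$ if and only if*

$$(1,y_1)\cdots(L,y_L)\ \text{ is a subsequence of }\ (j_1,\beta_1)\cdots(j_r,\beta_r).\tag{2}$$

Appendix A gives the proof. A large support yields a long derivation path fed by many disjoint side paths. We cut this path into segments and replace each segment by two copies of a bounded module. Each module advances only after its predecessor has finished, and only if its own input facts are present.

*Proof of Theorem 1(b).* Take $h=0$ and $L=2n+1$, and set

$$\Gamma_x=\Gamma[x_1,\dots,x_n,0,x_n,\dots,x_1].$$

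These inputs have the form (1), and they entail $q$ by (2). Apply Lemma 2 to the complete binary tree of depth $n$, with $F=f^{-1}(1)$. An edge at depth $i$ with bit $\beta$ opens with $(i,\beta)$ and closes with $(L+1-i,\beta)$, and $\#=(n+1,0)$. The word $w_F$ has fewer than $5\cdot2^n$ letters. Replace each letter $(j,\beta)$ by $W_j^\beta$. By (2), the resulting schedule derives $q$ from $\Gamma_x$ exactly when $f(x)=1$. □

There are only $(|\mathcal G|+1)^T$ schedules of length $T$, so length $\Omega(2^n/\log n)$ is necessary on $O(n)$ constants. The theorem also applies to short runs: $T$ steps can store $\Omega(T)$ arbitrary answers using $O(\log T)$ constants.

## 4 PARTIAL RULE COVERAGE AND BOUNDEDNESS

The schedules above omit most ground rules. One might expect a few compulsory passes through all rules to remove the effect. This happens exactly for bounded queries.

**Theorem 4** (Universality under coverage)**.** *Let $\mathcal R$ be range-restricted. Then $(\mathcal R,q)$ is universal at every coverage $k$ if and only if it is unbounded.*

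*Proof.* Each coverage window tests every rule enabled at its start. A $k$-covering schedule therefore derives all of $\mathcal T^k(\Gamma)$. If the pair is bounded, then for large $k$ every such schedule accepts every input entailing $q$. Universality then fails.

Suppose the pair is unbounded. It suffices to treat $k\ge1$. Repeat the proof of Theorem 1(b) with $h=2k$. This gives $2k$ scans followed by a word $w$ of length $O(2^n)$. Append $|w|$ idle steps to every scan except the last. The schedule now consists of $2k$ blocks of length $P=|\mathcal G|+|w|$, each containing a scan. Any $2P$ consecutive steps contain a whole block, so the schedule is $k$-covering with $B=2P$. Its length is $O(2^n)$ because $|\mathcal G|$ is polynomial in $n$. □

Range-restricted programs thus fall into three classes.

| Class | Arbitrary schedules | $k$-covering schedules, $k$ large and fixed |
|---|---|---|
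| Narrow | Polynomial VC dimension | Always correct |
| Wide and bounded | Universal | Always correct |
| Unbounded | Universal | Universal |

Every nonrecursive program is narrow. The middle class contains the rule $P(x)\wedge E(y)\to P(y)$, with query $P(t)$ and both predicates as inputs. Its derivations can chain arbitrarily many constants, although one round always suffices. This example has only $4^c$ inputs, so the linear number of constants in Theorem 1(b) cannot be reduced in general.

The first boundary in the table is decidable by Theorem 1(c). Boundedness of Datalog programs, by contrast, is undecidable in general (Gaifman et al., 1993).

## 5 THE CAPACITY OF RECURSIVE REACHABILITY

The running example of Anonymous (2027) is

$$E(x,y)\to P(x,y),\qquad P(x,y)\wedge E(y,z)\to P(x,z).\tag{3}$$

Take $E$ as the input predicate and $q=P(s,t)$ with $s\ne t$. A family of inputs is *shattered* if schedules realize every pattern of answers on it. Let $\mathrm{VC}_c$ be the largest size of a shattered family on $c$ constants. Let $N_c$ be the number of distinct functions $f_w$.

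**Theorem 5** (Reachability capacity)**.** *For program (3),*

$$\log_2\mathrm{VC}_c=\tfrac c2\log_2c+O(c),\qquad \log_2\log_2N_c=\tfrac c2\log_2c+O(c).$$

*Whenever $c\ge2k+6$, the $k$-covering schedules shatter $\lfloor(c-2k-4)/2\rfloor!$ inputs, each of which is a simple directed path from $s$ to $t$.*

The lower bound applies Lemma 2 to paths whose second half mirrors their first half. The upper bound matches the earliest completion of a first half against the latest start of a second half. Appendix C proves both.

Every $(c-1)$-covering schedule answers this query correctly. With $\lfloor0.49c\rfloor$ windows, schedules still shatter $2^{\Omega(c\log c)}$ inputs. The capacity therefore persists up to a constant fraction of the coverage that forces correctness.

## 6 NATIVE REALIZATION AND LIMITS

A short controller can generate a long schedule. Write $\mathcal Q_r(K,z)$ for the radius-$r$ box around the signed code of a fact set $K$ and a control state $z$. As in Anonymous (2027), temporary coordinates are centered at $-1$ and one normalization coordinate is fixed exactly.

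**Theorem 6** (Certified execution with a fact-independent controller)**.** *Let $(\mathcal R,q)$ be wide and let $\mathcal L\in\mathrm{PSPACE}$. For every $n$ there is a recurrent Transformer with RMS normalization, SiLU, and $\mathrm{poly}(n)$ parameters whose macrostep $F$ satisfies*

$$F(\mathcal Q_r(K,z))\subseteq\mathcal Q_r\big(\mathsf U_{\sigma(z)}(K),\tau(z)\big),\qquad r=1/320,\tag{4}$$

*for all $K$ and $z$. Each fact is the sign of one fixed coordinate, and neither $\sigma$ nor $\tau$ depends on $K$. There are a state $z_0$ and a horizon $2^{\mathrm{poly}(n)}$, both independent of $x$, such that every run from $\mathcal Q_r(\Gamma_x,z_0)$ answers whether $x\in\mathcal L$, with output margin at least one.*

The controller evaluates $\mathcal L$ on every string of length $n$ and never learns which one was supplied. The Horn updates select the relevant answer. Complete deduction would answer positively on all these inputs.

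The encoding (1) uses facts to represent zeros as well as ones. The next result shows that this cannot be avoided. A *monotone real circuit* has arbitrary nondecreasing real functions of one or two arguments as its gates.

**Proposition 7** (A limit at every horizon)**.** *For fixed $(\mathcal R,q)$, every $f_w$ on $c$ constants has a monotone real circuit of size $\mathrm{poly}(c)$, regardless of the length of $w$.*

Pudlák (1997) proves that, for a suitable clique size, detecting cliques in $v$-vertex graphs requires monotone real circuits of size $2^{v^{\Omega(1)}}$. Suppose each input atom is either fixed or equal to one edge indicator. Then any schedule that detects these cliques needs $2^{v^{\Omega(1)}}$ constants, however long it runs. Both results of this section are proved in Appendix D.

## 7 SCOPE AND CONCLUSION

Our results are consistent with the theorems of Anonymous (2027). Every positive answer above has a valid proof, and the runs stop before the completeness hypothesis is met. For a wide program, however, certified legal steps and a fact-independent selector leave the pattern of answers on the family (1) entirely free. For an unbounded range-restricted program, no fixed number of coverage windows changes this.

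The universal schedules are exponentially long in $n$, and we do not claim that training produces them. We have not estimated how $\kappa$ depends on the program or on $k$. Theorem 1 permits variables that occur only in a head. Whether Theorem 4 extends to such rules remains open.

## REFERENCES

Foto Afrati, Stavros Cosmadakis, and Mihalis Yannakakis. On Datalog vs. polynomial time. *Journal of Computer and System Sciences*, 51(2):177–196, 1995.

Anonymous. Certifying multi-step logical computation in fixed-parameter Transformers. Under review at ICLR, 2027.

Krzysztof Apt. The essence of constraint propagation. *Theoretical Computer Science*, 221:179–210, 1999.

Surajit Chaudhuri and Moshe Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *Journal of Computer and System Sciences*, 54(1):61–78, 1997.

Mason DiCicco and Daniel Reichman. The learning and communication complexity of subsequence containment. arXiv:2112.13399, 2022.

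David Eppstein. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230, 2023.

Austen Fan, Paraschos Koutris, and Sudeepa Roy. Circuits and formulas for Datalog over semirings. arXiv:2504.08914, 2025.

Haim Gaifman, Harry Mairson, Yehoshua Sagiv, and Moshe Vardi. Undecidable optimization problems for database logic programs. *Journal of the ACM*, 40(3):683–713, 1993.

Jialu Hu and László Kozma. Non-adaptive Bellman-Ford: Yen's improvement is optimal. arXiv:2402.10343, 2024.

Prateek Karandikar, Manfred Kufleitner, and Philippe Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115(4):515–519, 2015.

K. Kátai-Urbán, P. P. Pach, G. Pluhár, A. Pongrácz, and C. Szabó. On the word problem for syntactic monoids of piecewise testable languages. *Semigroup Forum*, 84:323–332, 2012.

Jacob Pfau, William Merrill, and Samuel Bowman. Let's think dot by dot: Hidden computation in Transformer language models. arXiv:2404.15758, 2024.

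Pavel Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3):981–998, 1997.

Arnold Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, 61:161–164, 1997.

Denis Sutter, Julian Minder, Thomas Hofmann, and Tiago Pimentel. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? arXiv:2507.08802, 2025.

James Thatcher and Jesse Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Mathematical Systems Theory*, 2(1):57–81, 1968.

## A PROOF OF PROPOSITION 3

### A.1 A PATH WITH DISJOINT SIDE PATHS

Under either hypothesis, there are derivations $(S,X)$ with arbitrarily large support such that

$$\text{every path with more than }h\text{ arcs ends outside }\mathcal T^h(S).\tag{5}$$

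For $h=0$ this follows from wideness, since heads lie outside $S$.

In the unbounded range-restricted case, the inclusion-minimal inputs entailing $q$ have unbounded size. Otherwise each would involve boundedly many constants, so its closure would be reached in boundedly many rounds, and the pair would be bounded. Take a large minimal input $S$. Derive each atom in its earliest round from premises of earlier rounds, and keep only $q$ and its ancestors. By minimality, the support is all of $S$. Rounds increase strictly along arcs, which gives (5).

Let $M$ be the number of atoms over $|C_0|+2a_{\max}$ constants, and put $N=h+L(M+1)$. Choose a derivation satisfying (5) with $|S|>m^N$. Keep one outgoing arc at every vertex other than $q$, and take the union of the resulting paths from $S$ to $q$. This is a tree rooted at $q$. Its leaves are the atoms of $S$, and each vertex has at most $m$ children.

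Since the tree has more than $m^N$ leaves, some leaf-to-root path

$$a_0,a_1,\dots,a_\ell=q$$

contains at least $N$ branching vertices. Call this path the *spine*. At each branching vertex, descend from a child outside the spine to a leaf. This gives at least $N$ *side paths*, disjoint from one another and from the spine. Each starts in $S$ and ends at a premise of the rule for some $a_i$, its *attachment*. The attachments are distinct.

At most $h$ attachments lie among $a_1,\dots,a_h$. Choose $h=i_0<i_1<\dots<i_L=\ell$ so that each segment

$$I_j=\{a_i:i_{j-1}<i\le i_j\}$$

contains at least $M+1$ attachments. Put $b_j=a_{i_j}$ for $0\le j\le L$. For $1\le j\le L$, define

$$\partial_j=C_0\cup\mathrm{const}(b_{j-1})\cup\mathrm{const}(b_j),\qquad \Sigma_j=I_j\cap\mathrm{At}(\partial_j).$$

The sets $\Sigma_j$ are disjoint, $b_j\in\Sigma_j$, and $b_L=q$. By (5),

$$I_j\cap\mathcal T^h(S)=\varnothing.\tag{6}$$

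Since $|\mathrm{At}(\partial_j)|\le M$, some side path attached in $I_j$ avoids $\mathrm{At}(\partial_j)$. Fix one such path for each $j$.

### A.2 MODULES OF BOUNDED SIZE

Put

$$A_j^-=\mathrm{At}(\partial_j)\cap\bigcup_{i<j}\Sigma_i,\qquad A_j^+=\mathrm{At}(\partial_j)\cap\bigcup_{i>j}\Sigma_i.$$

The *interface* of segment $j$ is the tuple $(\partial_j,b_{j-1},b_j,\Sigma_j,A_j^-,A_j^+)$. A *module* for this interface consists of a finite input $S'$, a finite set $X'$ of ground instances of $\mathcal R$, and finite atom sets $\Lambda$ and $\Theta$ satisfying four conditions.

- **(M1)** $\Sigma_j\subseteq\mathrm{Cl}_{X'}(S'\cup A_j^-)$.
- **(M2)** No rule of $X'$ has its head in $A_j^-\cup A_j^+$.
- **(M3)** $\Lambda\cap\mathrm{At}(\partial_j)=\Sigma_j$, and every rule of $X'$ with head in $\Lambda$ has a premise in $\Lambda\cup\{b_{j-1}\}$.
- **(M4)** $b_j\in\Theta$, $\Theta\cap\mathrm{At}(\partial_j)\subseteq\Sigma_j$, and every rule of $X'$ with head in $\Theta$ has a premise in $\Theta$.

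Condition (M3) will make the module wait for its predecessor. Condition (M4) will block it when its input is absent.

Each interface has the following *original module*. Let $S'=S$, and obtain $X'$ from $X$ by deleting the rules with heads in $A_j^-\cup A_j^+$. Let $\Lambda=I_j$. Let $\Theta$ consist of the chosen side path and the part of the spine from its attachment to $b_j$.

By acyclicity, no atom of $A_j^+$ is an ancestor of an atom of $\Sigma_j$. The other deleted rules have heads in $A_j^-$, which (M1) supplies. This proves (M1), and (M2) holds by construction. Each atom is the head of at most one rule of $X$, and that rule contains the atom's predecessor on any path of the derivation. The first atom of the side path lies in $S$ and is the head of no rule. Since the side path avoids $\mathrm{At}(\partial_j)$, conditions (M3) and (M4) follow.

We next shrink the modules. Replacing part of a proof by another part of the same finite type is a standard idea, used for example in the Datalog pumping arguments of Afrati et al. (1995). Define the *profile* of a module as the set of isomorphism types, with $\partial_j$ fixed pointwise, of the pairs

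$$(S_0,\Lambda_0)\quad\text{with}\quad S_0\subseteq S',\ |S_0|\le m^h,\quad \Lambda_0\subseteq\Lambda,\ |\Lambda_0|\le1.$$

Up to renaming constants outside $C_0$, there are finitely many combinations of an interface and a profile. This finite set does not depend on $L$ or on the derivation. Conditions (M1)–(M4) refer only to the module and its interface, and they are invariant under renaming. Fix one module for each combination that has a module. Hence there is a constant $\kappa_0$, independent of $L$, such that every original module has a replacement with the same interface and profile and at most $\kappa_0$ constants, counting $\partial_j$.

For each $j$, make two copies $(S_j^\beta,X_j^\beta,\Lambda_j^\beta,\Theta_j^\beta)$ of its replacement, indexed by $\beta\in\{0,1\}$. In each copy, rename all constants outside $\partial_j$ to fresh *private* constants. The resulting domain has at most $2\kappa_0L$ constants. The copies satisfy

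$$\text{an atom occurring in distinct copies }(i,\gamma)\text{ and }(j,\beta)\text{ lies in }\mathrm{At}(\partial_i)\cap\mathrm{At}(\partial_j).\tag{7}$$

Exchanging the private constants of the two copies of $j$ flips $y_j$ in $\Gamma[y]$. The inputs $\Gamma[y]$ are therefore pairwise isomorphic.

Let $W_j^\beta$ be a list of $X_j^\beta$ repeated $|X_j^\beta|$ times. This word has bounded length and computes $\mathrm{Cl}_{X_j^\beta}$.

### A.3 THE LEVEL INVARIANT

Fix $y$. For $0\le p\le L$, define the forbidden set

$$Z_p=\bigcup_{j\ge p+2}\big(\Lambda_j^0\cup\Lambda_j^1\big)\ \cup\ \bigcup_{j\ge p+1}\Theta_j^{1-y_j}.\tag{8}$$

A fact set $K$ has *level $p$* if it contains $\Gamma[y]\cup\Sigma_1\cup\dots\cup\Sigma_p$ and avoids $Z_p$. Such a set contains $q=b_L$ exactly when $p=L$.

**Lemma 8** (One module step)**.** *Applied at level $p$, the word $W_j^\beta$ produces level $p+1$ if $(j,\beta)=(p+1,y_{p+1})$, and level $p$ otherwise.*

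*Proof.* Let $p'$ be the claimed level. The required facts are present by (M1), because facts are never removed. The starting set avoids $Z_{p'}\subseteq Z_p$. Suppose that $g\in X_j^\beta$ is the first rule to add an atom $z\in Z_{p'}$. Then no premise of $g$ lies in $Z_{p'}$.

The atom $z$ belongs to some set $\Lambda_i^\gamma$ or $\Theta_i^\gamma$ in the union defining $Z_{p'}$. If $i\ne j$, then (7), (M3), and (M4) give $z\in\Sigma_i\cap\mathrm{At}(\partial_j)$, contrary to (M2). Thus $i=j$, and two cases remain.

*Case 1: $z\in\Lambda_j^\gamma$ and $j\ge p'+2$.* If $\gamma\ne\beta$, then (7) and (M3) give $z\in\Sigma_j$. So $z\in\Lambda_j^\beta$ in either event. By (M3), $g$ has a premise in $\Lambda_j^\beta\cup\{b_{j-1}\}$. This set lies in $Z_{p'}$, because $b_{j-1}\in\Theta_{j-1}^{1-y_{j-1}}$ and $j-1\ge p'+1$. This is a contradiction.

*Case 2: $z\in\Theta_j^{1-y_j}$ and $j\ge p'+1$.* If $\beta=1-y_j$, then (M4) gives a premise in $Z_{p'}$, a contradiction. If $\beta=y_j$, then (7) and (M4) give $z\in\Sigma_j\subseteq\Lambda_j^\beta$. We cannot have $j=p+1$, since then $p'=j$. Hence $p'=p$ and $j\ge p'+2$, so Case 1 applies. □

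Starting from level zero, the level counts the greedily matched prefix of $(1,y_1)\cdots(L,y_L)$. This proves (2), provided that the scans end at level zero.

### A.4 THE INITIAL SCANS

Let $\Gamma^*=\bigcup_{j,\beta}S_j^\beta$. In scan $i$, list first the rules whose bodies are not contained in $\mathcal T^{i-1}(\Gamma^*)$, and then all other rules. If the scan starts from a subset of $\mathcal T^{i-1}(\Gamma^*)$, no rule in the first group fires. The second group adds only atoms of $\mathcal T^i(\Gamma^*)$. For every $y$, the fact set $K$ after $h$ scans therefore satisfies

$$\Gamma[y]\subseteq K\subseteq\mathcal T^h(\Gamma^*).$$

We claim that $\mathcal T^h(\Gamma^*)$ avoids every $\Lambda_j^\beta$. Suppose it contains some $z\in\Lambda_j^\beta$. Then $z\in\mathcal T^h(\Gamma_0)$ for some $\Gamma_0\subseteq\Gamma^*$ with $|\Gamma_0|\le m^h$. In each copy $(i,\gamma)$, consider the pair $(\Gamma_0\cap S_i^\gamma,\Lambda_0)$, where $\Lambda_0=\{z\}$ for the copy $(j,\beta)$ and $\Lambda_0=\varnothing$ otherwise. By equality of profiles, this pair is isomorphic over $\partial_i$ to a pair in the original module.

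These isomorphisms move only private constants. They therefore combine into one map $\pi$ that fixes $C_0$ and satisfies $\pi(\Gamma_0)\subseteq S$ and $\pi(z)\in I_j$. Such a map sends rule instances to rule instances, so $\pi(z)\in\mathcal T^h(S)$. This contradicts (6) and proves the claim.

Finally, consider an atom of $\Theta_j^{1-y_j}$. If it has no private constant, it lies in $\Sigma_j$ and is absent from $K$ by the claim. Otherwise it has a constant that occurs in neither $\Gamma[y]$ nor $C_0$. For $h=0$ it is absent because $K=\Gamma[y]$. For $h\ge1$ it is absent because range-restricted rules cannot introduce that constant. Thus $K$ has level zero, which completes the proof of Proposition 3. □

## B NARROW PROGRAMS AND DECIDABILITY

### B.1 PROOF OF THEOREM 1(a)

Let $s$ bound the size of every support, and suppose $f_w(\Gamma)=1$. For each atom added during the run, record the rule that adds it. Keeping only $q$ and its ancestors gives a derivation with support $S\subseteq\Gamma$. By induction on time, every retained atom appears in the run from $S$ no later than in the run from $\Gamma$. Hence $f_w(S)=1$.

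The monotone function $f_w$ is therefore the disjunction of its accepted inputs of size at most $s$. There are $O(c^{s\,a_{\max}})$ inputs of that size, which gives the count. □

### B.2 PROOF OF THEOREM 1(c)

We encode proof trees over a finite alphabet, following Chaudhuri & Vardi (1997). Let $v$ bound the number of variables in a rule, and let $V$ be a set of $2v$ new names. A *code* is a finite ordered tree with at most $m$ children per node, labeled by rule instances over $C_0\cup V$. Two occurrences of a name denote the same constant exactly when that name occurs at every node on the path between them. Different names denote different constants. Some nodes are marked, and some premise positions of marked nodes are flagged.

Call a code *valid* if its marked nodes list the rules of a derivation and its flags list the support, both without repetition. Equality of the denoted atoms is definable in monadic second-order logic on the tree. So are acyclicity and reachability in the derivation graph. Validity is therefore definable.

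A monadic second-order sentence on finite labeled trees can be converted effectively into a finite tree automaton (Thatcher & Wright, 1968). Emitting one letter per flag turns the automaton for validity into a context-free grammar over a one-letter alphabet. The number of flags is unbounded exactly when this language is infinite, which is decidable.

An unbounded number of flags implies wideness. Conversely, take a derivation $(S,X)$ with $|S|\ge2$, and unfold it from $q$ into a tree of rules. Assign names from the root downward. A child keeps its parent's names for the constants they share, and uses names absent from the parent for its other constants outside $C_0$. The $2v$ names suffice. The head of each child then denotes the corresponding premise of its parent. A map $\pi$ on constants sends the denoted rules back to those of $X$.

Mark the root. While some marked node has a premise whose image lies outside $S$ and which is not the head of a marked node, mark the corresponding child. The marked rules have distinct heads, and all their atoms have paths to $q$. Their graph is acyclic because $\pi$ preserves arcs. The premises that are not heads map into $S$, so they are input atoms. The marked rules thus form a derivation.

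Following paths of $(S,X)$ backward from $q$ shows that every atom of $S$ has a preimage in the new support. Flagging that support gives a valid code with at least $|S|$ flags. □

## C PROOF OF THEOREM 5

**Lower bound.** Put $h=2k$ and $r=\lfloor(c-h-4)/2\rfloor$. Choose distinct constants

$$s=s_0,\dots,s_h,\qquad t,\ u,\ u',\qquad v_1,\dots,v_r,\qquad v_1',\dots,v_r'.$$

For each permutation $\pi$ of $\{1,\dots,r\}$, let $\Gamma_\pi$ be the edge set of the path

$$s_0,\dots,s_h,\ v_{\pi(1)},\dots,v_{\pi(r)},\ u,\ u',\ v'_{\pi(r)},\dots,v'_{\pi(1)},\ t.$$

Identify an edge $(y,z)$ with the rule $E(s,z)\to P(s,z)$ if $y=s$, and with $P(s,y)\wedge E(y,z)\to P(s,z)$ otherwise.

Begin with $h$ scans, ordered as in Appendix A.4 for $\Gamma^*=\bigcup_\pi\Gamma_\pi$. Among the facts $P(s,z)$, they can derive only those with $z\in\{s_1,\dots,s_h\}$. Next list the first $h$ edges in order, so that all these facts are present. A further word of edges derives $q$ from $\Gamma_\pi$ exactly when it contains the remaining edges of that path as a subsequence.

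Apply Lemma 2 to the prefix tree of the paths $s_h,v_{\pi(1)},\dots,v_{\pi(r)},u$. A step from $y$ to $z$ opens with $(y,z)$ and closes with $(z',y')$, where $s_h'=t$. Set $\#=(u,u')$. The hypothesis of the lemma holds because no path revisits a vertex. All $r!$ inputs are therefore shattered. For $k\ge1$, the padding in the proof of Theorem 4 makes the schedules $k$-covering. Taking $k=0$ gives

$$\log_2\mathrm{VC}_c\ge\tfrac c2\log_2c-O(c).$$

**Upper bound.** A derivation of $q$ is a sequence of rules with distinct heads $P(s,z_1),\dots,P(s,z_\ell)$, where $z_\ell=t$ and $\ell\le c$. The constants $z_i$ determine the sequence. We have $f_w(\Gamma)=1$ exactly when some such sequence is a subsequence of $w$ and has all its edges in $\Gamma$.

Split each sequence into two halves of at most $\lceil c/2\rceil$ rules. There are at most $c^{c/2+O(1)}$ distinct halves. In $w$, mark the leftmost embedding of every first half that embeds, and the rightmost embedding of every second half that embeds. If a whole sequence embeds in $w$, its marked first half precedes its marked second half. Deleting all unmarked letters therefore preserves $f_w$.

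Every function $f_w$ thus has a schedule of length at most $c^{c/2+O(1)}$, over an alphabet of size $O(c^3)$. Hence

$$\mathrm{VC}_c\le\log_2N_c\le c^{c/2+O(1)}.$$

Together with the lower bound, this proves both estimates. □

## D NATIVE REALIZATION AND THE CIRCUIT BOUND

### D.1 PROOF OF THEOREM 6

We use Lemma 13 of Anonymous (2027) with $B=4$; the proof of that lemma uses $B$ only as a bound on threshold rows. Let $\Psi$ map a subset of $\{-1,1\}^D$ into $\{-1,1\}^D$. Suppose that

$$\Psi_j(\xi)\,(a_j^{\mathsf T}\xi+b_j)\ge1,\qquad \|a_j\|_1\le4,\qquad |b_j|\le5$$

for every source code $\xi$ and every $j$. The lemma gives one RMS-normalized residual SiLU sublayer, with $4D$ hidden units and one protected coordinate, that maps the radius-$1/320$ box around each $\xi$ into the box of that radius around $\Psi(\xi)$. On these boxes, the normalization factor $\lambda$ satisfies $\lambda^2>3/4$.

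Consider a machine that receives only $n$ and traverses the binary tree of depth $n$. It decides membership in $\mathcal L$ at each leaf and prints the schedule of Theorem 1(b) for the indicator of $\mathcal L$. The $O(n)$ words $W_j^\beta$ are stored in a table. This machine uses polynomial space and halts within $2^{\mathrm{poly}(n)}$ steps.

Let $z$ encode its configuration, with $z_0$ the initial one. Let $\tau$ be its transition map, fixing halted configurations and invalid codes. Let $\sigma(z)$ be the rule printed at that step, or $\circ$ if none is printed. There are polynomially many ground rules, so

$$(K,z)\mapsto\big(\mathsf U_{\sigma(z)}(K),\tau(z)\big)$$

has a Boolean circuit of polynomial size and fan-in two.

Assign a temporary coordinate to each gate, and evaluate the gates in topological order with one sublayer each. Retain the other coordinates through identity rows. A final sublayer copies the outputs into the fact and control registers and resets the temporary coordinates. Copies, constants, negations, and the tests $\xi_i+\xi_j\pm1$ all satisfy the row bounds. Set the attention output projections to zero. Composing the box inclusions gives (4).

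As in Appendix E.7 of Anonymous (2027), give the two answer tokens logits $\pm2\lambda s_q$, where $s_q$ is the query coordinate, and give every other token logit zero. The margin is at least $\sqrt3\,(1-1/320)>1$. Once the controller has halted, Theorem 1(b) shows that $s_q$ is positive exactly when $x\in\mathcal L$. □

### D.2 PROOF OF PROPOSITION 7

Let $T=|w|$. Let $t_a$ be the first time at which atom $a$ is present, with $t_a=T+1$ if it never appears. Put $\iota_a=0$ for $a\in\Gamma$ and $\iota_a=T+1$ otherwise. Let $\nu_g(t)$ be the first position after $t$ at which $g$ occurs in $w$, or $T+1$ if there is none. Each $\nu_g$ is nondecreasing, and

$$t_a=\min\Big\{\iota_a,\ \min_{g:\,\mathrm{head}(g)=a}\nu_g\big(\max_{b\in\mathrm{body}(g)}t_b\big)\Big\}.\tag{9}$$

Here an empty maximum is zero and an empty minimum is $T+1$.

Iterate the right side of (9), starting from $\iota$. By monotonicity, every iterate lies between $t$ and $\iota$. By induction on $i$, the $i$th atom added by the run has its correct value from iteration $i$ onward. Thus $|\mathrm{At}(C)|$ iterations compute every $t_a$. Each iteration uses $O(|\mathrm{At}(C)|+m|\mathcal G|)$ nondecreasing gates.

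Now negate all times. The gates remain nondecreasing, and $-\iota_a$ is a nondecreasing function of the input bit for $a$. The final gate $\mathbf 1\{-t_q\ge-T\}$ computes $f_w$. The circuit has size polynomial in $c$, independently of $T$. □
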